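\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CFS}{\mathcal{CFS}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\np}{\textsc{NP}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\mn}{\mathsf{min}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathbin{\mathtt{U}}}

\title{Taming Three-Variable Logic on Flat Counter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
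Model-checking flat counter systems is known to be \np-complete for Past LTL
with counter constraints and \pspace-complete for first-order logic. We show
that the \np\ upper bound holds for the whole three-variable fragment of
first-order logic, which is non-elementarily more succinct than Past LTL. It
still holds when subformulae with one free variable are shared, when a B\"uchi
automaton is applied at top level, and when the logic is extended with a fixed
finite set of $\omega$-regular quantifiers that satisfy an aperiodicity
condition, called tameness. This is an exact boundary: with a fourth variable,
or with sharing and any one non-tame $\omega$-regular quantifier, the problem
is \pspace-complete. The upper bound rests on a stuttering theorem whose
threshold is quadratic in the formula, and we prove this threshold optimal. As
a by-product, the linear order with $n$ elements is defined by a
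three-variable sentence of size $O(\sqrt n)$. This matches the lower bound of
Grohe and Schweikardt and answers a question of Fournier and Tur\'an.
\end{abstract}

\section{Introduction}

\paragraph{Flat counter systems}
A counter system is a finite automaton whose transitions test counters and add
constants to them. Two counters suffice to make reachability
undecidable~\cite{Minsky67}. A standard way to recover decidability is to
require the control graph to be \emph{flat}, meaning that no state lies on two
simple cycles~\cite{CJ98,FL02}. Flat systems are also used to
under-approximate arbitrary ones, so it matters which specifications can be
checked on them at the same cost as reachability.

\paragraph{Towards the limits of the \np\ upper bound}
Demri, Dhar and Sangnier~\cite{DDS12} proved that model-checking flat counter
systems is \np-complete for LTL with past operators and linear constraints on
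counters. This extended a result of Kuhtz and Finkbeiner~\cite{KF11} on flat
Kripke structures. In~\cite{DDS13}, they showed that the problem is also
\np-complete for B\"uchi automata, but \pspace-complete for first-order logic
($\FO$) and for the linear $\mu$-calculus. Other extensions come with larger
bounds too. Affine updates with the finite monoid property lead to
$\Sigma_2^P$-completeness~\cite{IS16}, and for frequency operators on flat
Kripke structures a \textsc{NExpTime} bound is given in~\cite{DHLST17}.

Past LTL and $\FO$ have the same expressive power, so the gap between \np\ and
\pspace\ is a matter of succinctness. Past LTL translates linearly into
$\FO^3$, the fragment of $\FO$ with three reusable variables. But $\FO^3$ also
contains star-free expressions, and by Stockmeyer's
construction~\cite{Stockmeyer74} it is non-elementarily more succinct than
Past LTL. To our knowledge, the only upper bound available for $\FO^3$ on flat
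counter systems was the \pspace\ bound for $\FO$.

\paragraph{Our contributions}
We consider the logics $\FO^k[\Q]$ with $k$ variables and one generalized
quantifier for each language in a fixed finite set $\Q$ of $\omega$-regular
languages. As in~\cite{DDS12,DDS13}, an atom is a propositional variable or a
linear constraint on the counter values at one position. Subformulae with at
most one free variable may be shared, which corresponds to measuring a temporal
formula by its number of subformulae. Our main result
(Theorem~\ref{thm-main}) classifies all these logics for $3\le k\le\infty$:
\begin{quote}
Model-checking $\FO^k[\Q]$ over flat counter systems is \np-complete if $k=3$
and every language in $\Q$ is \emph{tame}. It is \pspace-complete otherwise.
\end{quote}
Tameness (Definition~\ref{def-tame}) roughly allows a quantifier to count
positions modulo a constant, but not occurrences of a property. The \np\ bound
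also allows an arbitrary B\"uchi automaton, given in the input, to read the
truth values of formulae along the run. It therefore contains the \np\ bounds
of both~\cite{DDS12} and~\cite{DDS13}. The hardness proof for non-tame
quantifiers uses sharing, whereas the one for $k\ge4$ does not.

The main tool is a stuttering theorem (Theorem~\ref{thm-stutter}): a
three-variable formula with tame quantifiers counts the iterations of a loop
only up to a quadratic threshold. The closest earlier result is due to Grohe
and Schweikardt~\cite{GS05}. They showed that an $\FO^3$ sentence needs size
$\Omega(\sqrt n)$ to separate the linear order with $n$ elements from a longer
one. Our weights are an adaptation of their separators, and we follow them in
treating distances between variables apart from distances to the borders. What
we add is the treatment of repeated factors in arbitrary words, of generalized
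quantifiers, of periods and of sharing. The reduction from counter systems to
path schemas is taken from~\cite{DDS12,DDS13}.

We also show that the quadratic threshold is reached
(Proposition~\ref{prop-optimal}). For three-variable logic with counting
quantifiers up to $t$, Fournier and Tur\'an~\cite{FT25} place the size needed
to separate the order with $n$ elements from a longer one between
$\Omega(\sqrt n/t)$ and $O(n/t)$. They ask to close this gap, and note that it
is open even without counting. We show that the answer is
$\Theta(\sqrt{n/t})$ for $1\le t\le n$. A table in
Section~\ref{sec-conclusion} collects the complexity results.

\section{Flat Counter Systems and their First-Order Dialects}

We write $[i,j]$ for the set of integers between $i$ and $j$. Positions in
words start at $0$, and integers in the input are written in binary.

\subsection{Counter Systems}

An \emph{atomic guard} over a finite set $C$ of counters is a constraint
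$\sum_i a_i\mathsf{c}_i\sim b$ with $\mathsf{c}_i\in C$, $a_i,b\in\Zed$ and
${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{guard} is a Boolean combination of atomic
guards.

\begin{definition}[Counter system]
A counter system $S$ consists of a finite set of states, each labelled by a set
of propositional variables, a finite set $C$ of counters, and a finite set of
transitions $\langle q,g,\mathbf{u},q'\rangle$ where $g$ is a guard and
$\mathbf{u}\in\Zed^C$. It is \emph{flat} if each state lies on at most one
simple cycle.
\end{definition}

A \emph{configuration} is a pair $\langle q,\mathbf{v}\rangle$ with
$\mathbf{v}\in\Nat^C$. The transition above leads from
$\langle q,\mathbf{v}\rangle$ to $\langle q',\mathbf{v}+\mathbf{u}\rangle$
provided that $\mathbf{v}$ satisfies $g$ and
$\mathbf{v}+\mathbf{u}\in\Nat^C$. A \emph{run} is an infinite sequence of such
steps. The class of flat counter systems is written $\CFS$. A \emph{Kripke
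structure} is a counter system with no counter.

An \emph{atom} is a propositional variable or an atomic guard. Given a finite
set $A$ of atoms, the \emph{trace} of a run is the $\omega$-word over $2^A$
that lists the atoms true at each configuration.

\subsection{First-Order Logic with Regular Quantifiers}

Each language $L\subseteq(\{0,1\}^r)^\omega$ gives a quantifier $\mathsf{Q}_L$,
as in the usual treatment of generalized quantifiers on words~\cite{BIS90}.
Formulae are defined by
\[
\phi::=\mathsf{a}(x)\mid x<y\mid\neg\phi\mid\phi\wedge\phi\mid
\mathsf{Q}_L z\,(\phi_1,\dots,\phi_r),
\]
where $\mathsf{a}$ is an atom. They are interpreted on a word
$W\in(2^A)^\omega$ with an assignment $\nu$ of positions to the free variables.
The \emph{truth word} of $(\phi_1,\dots,\phi_r)$ in the variable $z$ is the
$\omega$-word over $\{0,1\}^r$ whose letter at position $i$ lists the truth
values of $\phi_1,\dots,\phi_r$ under $\nu[z\mapsto i]$. The formula
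$\mathsf{Q}_L z\,(\phi_1,\dots,\phi_r)$ holds iff this word belongs to $L$. For
instance, $\exists$ is the quantifier of $0^*1\{0,1\}^\omega$. We use the
standard abbreviations $\vee,\rightarrow,\forall,=,\le$.

For a set $\Q$ of languages, $\FO^k[\Q]$ is the set of formulae with at most
$k$ variable names whose quantifiers are $\exists$ and the $\mathsf{Q}_L$ with
$L\in\Q$. We allow $k=\infty$ and write $\FO^k$ for $\FO^k[\emptyset]$.
Variables are always renamed by applying a permutation to the whole formula.

A formula is \emph{unary} if it has at most one free variable. Formulae are
given as acyclic syntax graphs in which \emph{only unary nodes may have several
incoming edges}. We write $|\phi|$ for the number of nodes and $d(\phi)$ for
the nesting depth of quantifiers. A shared formula $\mu(x)$ can be applied to
another variable $y$ by writing $\exists x\,(x=y\wedge\mu(x))$.

Past LTL translates linearly into unary formulae of $\FO^3$. For example,
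$\phi\U\psi$ becomes
\[
\exists y\,\big(x\le y\wedge\psi(y)\wedge
\forall z\,(x\le z<y\rightarrow\phi(z))\big).
\]
For a logic $\mathcal{L}$, the problem $\MC(\mathcal{L},\CFS)$ is the following.
\begin{description}
\item[Input:] A flat counter system $S$, a configuration $c_0$ and a sentence
$\phi\in\mathcal{L}$.
\item[Output:] Is there a run of $S$ from $c_0$ whose trace satisfies $\phi$?
\end{description}
In the version \emph{with observers}, $\phi$ is replaced by formulae
$\psi_1,\dots,\psi_r\in\mathcal{L}$ with no free variable other than $x$,
together with a B\"uchi automaton $\mathcal{B}$ whose transitions are labelled
by Boolean formulae over $r$ bits. The question is whether $\mathcal{B}$
accepts the truth word of $(\psi_1,\dots,\psi_r)$ on the trace of some run from
$c_0$. Sentences are the special case where $r=1$ and $\mathcal{B}$ accepts
only $1^\omega$.

\begin{theorem}[\cite{KF11,DDS12,DDS13}]\label{thm-known}
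Model-checking $\CFS$ is \np-complete for Past LTL, and it is already \np-hard
for LTL on flat Kripke structures. The problem $\MC(\FO^\infty,\CFS)$ is
\pspace-complete.
\end{theorem}

\subsection{Tame Quantifiers}

For $L\subseteq\Sigma^\omega$ and $v,v'\in\Sigma^*$, write $v\equiv_L v'$ if
$\alpha v\beta\in L\Leftrightarrow\alpha v'\beta\in L$ for all
$\alpha\in\Sigma^*$ and $\beta\in\Sigma^\omega$. This is a congruence on
$\Sigma^*$. It has finite index when $L$ is $\omega$-regular, because two words
that connect the same pairs of states in a B\"uchi automaton for $L$ are
equivalent.

\begin{definition}[Type, tameness]\label{def-tame}
Let $t,m,p\ge1$. A language $L$ has \emph{type} $(t,m,p)$ if
$v^t\equiv_L v^{t+p}$ for every word $v$ whose length is a multiple of $m$. It
is \emph{tame} if it has a type of the form $(t,m,1)$.
\end{definition}

Tameness is an analogue for $\omega$-words of
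quasi-aperiodicity~\cite{BCST92}. Every $\omega$-regular language has a type
$(t,1,p)$. A type remains valid when $t$ is increased or when $m$ and $p$ are
replaced by multiples. So finitely many $\omega$-regular languages have a
common type $(t,1,p)$, and finitely many tame ones have a common type
$(t,m,1)$.

The quantifier $\exists$ has every type, and the counting quantifier
$\exists^{\ge c}$ has type $(c,1,1)$. Every first-order definable language is
tame~\cite[Theorem~6]{DDS13}. The language ``$1$ occurs only at even
positions'' has type $(1,2,1)$, so tame quantifiers go beyond the expressive
power of Past LTL. The language ``the number of $1$'s is finite and even'' is
not tame.

Tame quantifiers also save variables. Consider LTL with forgettable
past~\cite{LMS02}, whose formulae depend on an origin $y$ as well as on the
current position $x$. The formula $\phi\U\psi$ becomes
\[
\mathsf{Q}_L z\,\big(z<x\vee\phi(y,z),\ x\le z\wedge\psi(y,z)\big),
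\]
where $L$ says that some position has second bit $1$ and that all earlier
positions have first bit $1$. The since operator is symmetric, and forgetting
the past is expressed by $\exists y\,(y=x\wedge\phi(y,x))$. So formulae of this
logic, written as trees, translate linearly into $\FO^3[\Q]$ for a set $\Q$ of
two tame languages.

\section{Stuttering Theorem for $\FO^3[\Q]$}

In this section, we bound the number of repetitions of a factor that a formula
can count. The bound is quadratic for three variables and tame quantifiers.
The same induction gives an exponential threshold and period in general, which
we need for the \pspace\ upper bound.

We assume that all quantifiers have type $(t,m,p)$. Fix finite words $u,v$ such
that $m$ divides $|v|$, and an $\omega$-word $w$. Let $W_n=uv^nw$. We cut $W_n$
into \emph{blocks}: $u$ is block $0$, the copies of $v$ are blocks $1,\dots,n$,
and $w$ is block $n+1$. The \emph{kind} of a position records whether its block
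is the first, an inner or the last one, together with its offset in that block.

The \emph{marks} of a formula $\phi$ are its free variables and two symbols
$\mn$ and $\mx$. A \emph{placement} $\pi=\langle n,\nu\rangle$ assigns a
position of $W_n$ to each free variable. We write $\pi(x)$ for the block that
contains $\nu(x)$, and we set $\pi(\mn)=0$ and $\pi(\mx)=n+1$.

Following the idea of the separators of~\cite{GS05}, we give each unordered
pair of distinct marks $\xi,\eta$ a \emph{weight} $\lambda_\phi(\xi,\eta)$. By
convention, the weight is $0$ if $\xi$ or $\eta$ is not a mark of $\phi$.
\begin{itemize}
\item If $\phi$ is atomic, all weights are $0$.
\item If $\phi$ is a negation or a conjunction, $\lambda_\phi$ is the pointwise
maximum of the weights of its immediate subformulae.
\item If $\phi=\mathsf{Q}_Lz\,(\psi_1,\dots,\psi_r)$, let $\lambda$ be the
pointwise maximum of the $\lambda_{\psi_i}$. For marks $\xi,\eta$ of $\phi$, we
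set
\begin{equation}\label{eq-weight}
\lambda_\phi(\xi,\eta)=\max\big(\lambda(\xi,\eta),\
\lambda(\xi,z)+\lambda(\eta,z)+t\,p^{d(\phi)-1}\big).
\end{equation}
\end{itemize}

For $i,j\in\Zed$ and $c\in\Nat$, write $i\sim_c j$ if $i=j$, or both are
greater than $c$, or both are less than $-c$. In particular, $i\sim_c j$
implies that $i$ and $j$ have the same sign. For two placements, we write
$\pi\approx_\phi\pi'$ when the following conditions hold:
\begin{enumerate}
\item[(a)] each free variable has the same kind in $\pi$ and in $\pi'$;
\item[(b)] $\pi(\xi)\equiv\pi'(\xi)\pmod{p^{d(\phi)}}$ for each mark $\xi$;
\item[(c)] $\pi(\xi)-\pi(\eta)\sim_{\lambda_\phi(\xi,\eta)}\pi'(\xi)-\pi'(\eta)$
for all distinct marks $\xi,\eta$.
\end{enumerate}

We need three properties, which are proved in the subsections below.
\begin{description}
\item[(Claim 1)] If $\pi\approx_\phi\pi'$, then $\phi$ has the same truth value
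under $\pi$ and $\pi'$.
\item[(Claim 2)] The weights of all subformulae of $\phi$ are at most
$t\,(2p)^{d(\phi)}$.
\item[(Claim 3)] If $p=1$ and $\phi$ uses at most three variables, these
weights are at most $2t\,|\phi|\,d(\phi)$.
\end{description}
Let $\tau(\phi)$ be the bound of (Claim 3) when it applies, and the bound of
(Claim 2) otherwise.

\begin{theorem}[Stuttering]\label{thm-stutter}
Let $\phi$ be a formula whose quantifiers have type $(t,m,p)$, let $\psi$ be a
subformula of $\phi$, and let $\tau\ge\tau(\phi)$ and $P=p^{d(\phi)}$. Let
$W_n=uv^nw$, where $m$ divides $|v|$.
\begin{enumerate}
\item[(I)] If $n\ge\tau$ and the free variables of $\psi$ are placed in $u$ or
in $w$, then $\psi$ has the same truth value in $W_n$ and in $W_{n+P}$, the
offsets in $u$ and $w$ being kept.
\item[(II)] If $p=1$ and $\psi$ is unary, there are words
$\hat u,\hat v,\hat w$ with $|\hat u|=|u|+\tau|v|$ and $|\hat v|=|v|$ such
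that, for every $n\ge2\tau+1$, the truth word of $\psi$ on $W_n$ is
$\hat u\,\hat v^{\,n-2\tau}\,\hat w$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the three claims, it suffices to check (a), (b) and (c) with all weights
equal to $\tau$.

(I) Every mark lies in the first or the last block. So the difference between
two marks is either $0$ in both placements, or $\pm(n+1)$ in one and
$\pm(n+P+1)$ in the other, with the same sign. Since $n+1>\tau$, condition (c)
holds. Conditions (a) and (b) are immediate.

(II) Map block $i$ of $W_n$ to a block of $W_{2\tau+1}$ as follows: to block
$i$ if $i\le\tau$, to block $\tau+1$ if $\tau<i\le n-\tau$, and to block
$i-n+2\tau+1$ if $i>n-\tau$. The distance to $\mn$ is then either unchanged or
greater than $\tau$ on both sides. The same is true of the distance to $\mx$,
and of the distance between $\mn$ and $\mx$. Hence $\psi$ takes the same values
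on a block and on its image. We take for $\hat v$ the part of the truth word on
$W_{2\tau+1}$ that comes from block $\tau+1$, and for $\hat u$ and $\hat w$ the
parts before and after it.
\end{proof}

\subsection{Proof of (Claim 1)}

We use structural induction. Let $\pi=\langle n,\nu\rangle$ and
$\pi'=\langle n',\nu'\rangle$. The kind of a position determines its letter,
which settles the case $\mathsf{a}(x)$. The truth of $x<y$ is determined by the
sign of $\pi(x)-\pi(y)$ and by the two offsets. For negation and conjunction,
$\pi\approx_\phi\pi'$ implies the corresponding relation for each immediate
subformula.

Now let $\phi=\mathsf{Q}_Lz\,(\psi_1,\dots,\psi_r)$. Put $M=p^{d(\phi)-1}$ and
$R_\xi=\lambda(\xi,z)$ for each mark $\xi$ of $\phi$. Write the two truth words
as $T_0T_1\cdots T_{n+1}$ and $T'_0T'_1\cdots T'_{n'+1}$, with one factor for
each block. We must show that both or neither belong to $L$.

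\emph{Matching blocks.} Say that $i\in[0,n+1]$ \emph{matches}
$i'\in[0,n'+1]$ if $i\equiv i'\pmod M$ and
\begin{equation}\label{eq-match}
i-\pi(\xi)\sim_{R_\xi}i'-\pi'(\xi)\qquad\text{for every mark $\xi$ of $\phi$.}
\end{equation}
Taking $\xi=\mn$ and $\xi=\mx$ shows that matching blocks are both first, both
inner or both last. Place $z$ at the same offset in two matching blocks. The
resulting placements are related by $\approx_{\psi_j}$ for every $j$. Indeed,
(a) is clear, and (b) holds because $p^{d(\psi_j)}$ divides $M$. Condition (c)
follows from \eqref{eq-match} for pairs that contain $z$, and from
$\lambda_\phi\ge\lambda$ for the other pairs. By the induction hypothesis,
$T_i=T'_{i'}$ whenever $i$ matches $i'$.

\emph{Cut points.} Let $K$ be the set of integers $\pi(\xi)+j$, where $\xi$ is
a mark of $\phi$ and $|j|\le R_\xi$. By \eqref{eq-weight} and (c), for all
marks $\xi,\eta$ and all $|j|\le R_\xi$ and $|l|\le R_\eta$, we have
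\begin{equation}\label{eq-cut}
(\pi(\xi)+j)-(\pi(\eta)+l)\ \sim_{tM}\ (\pi'(\xi)+j)-(\pi'(\eta)+l).
\end{equation}
(For $\xi=\eta$ the two sides are equal.) Therefore
$f(\pi(\xi)+j)=\pi'(\xi)+j$ defines a strictly increasing map on $K$. We have
$f(0)=0$ and $f(n+1)=n'+1$, and (b) gives $f(e)\equiv e\pmod{pM}$ for all
$e\in K$.

Condition \eqref{eq-match} holds as soon as $i-e$ and $i'-f(e)$ have the same
sign for all $e\in K$. In particular, each $e\in K\cap[0,n+1]$ matches $f(e)$.
So $T_e=T'_{f(e)}$, and this covers the two infinite factors.

\emph{Gaps.} Let $e<e^+$ be consecutive elements of $K\cap[0,n+1]$. Put
$g=e^+-e$ and $g'=f(e^+)-f(e)$. By the previous paragraph, $e+h$ matches
$f(e)+h'$ whenever $0<h<g$, $0<h'<g'$ and $h\equiv h'\pmod M$. We compare
\[
G=T_{e+1}\cdots T_{e^+-1}\qquad\text{and}\qquad
G'=T'_{f(e)+1}\cdots T'_{f(e^+)-1}.
\]
If $g=g'$, then $G=G'$. Otherwise $g,g'>tM$ by \eqref{eq-cut}, and
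$g\equiv g'\pmod{pM}$. In this case every residue modulo $M$ occurs in both
gaps. Hence $T_{e+h}$ and $T'_{f(e)+h}$ depend only on $h$ modulo $M$, and they
agree. With $s=T_{e+1}\cdots T_{e+M}$, we get $G=s^js_0$ and $G'=s^{j'}s_0$ for
a common word $s_0$, where
\[
j=\lfloor(g-1)/M\rfloor\ge t,\qquad j'=\lfloor(g'-1)/M\rfloor\ge t,\qquad
j\equiv j'\pmod p.
\]
The length $|s|=M|v|$ is a multiple of $m$, so $G\equiv_L G'$.

Thus the second truth word is obtained from the first by replacing finitely
many finite factors with $\equiv_L$-equivalent ones. This preserves membership
in $L$. \qed

\subsection{Proof of (Claim 2)}

We show by induction that the weights of a formula of depth $d$ are at most
$(2^d-1)\,tp^d$. Only quantifiers create new values. By \eqref{eq-weight}, such
a value is at most $2(2^{d-1}-1)\,tp^{d-1}+tp^{d-1}=(2^d-1)\,tp^{d-1}$. \qed

\subsection{Proof of (Claim 3)}

Let $N=|\phi|$ and let the variables be $x,y,z$. For a subformula $\psi$, put
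\[
D(\psi)=\lambda_\psi(x,y)+\lambda_\psi(y,z)+\lambda_\psi(x,z).
\]
We have $D(\psi)=0$ if $\psi$ is atomic or unary. Moreover,
$D(\neg\psi)=D(\psi)$ and $D(\psi_1\wedge\psi_2)\le D(\psi_1)+D(\psi_2)$. If
$\psi=\mathsf{Q}_Lz\,(\psi_1,\dots,\psi_r)$, only the pair $x,y$ contributes to
$D(\psi)$. This is where the bound on the number of variables is used. By
\eqref{eq-weight},
\[
D(\psi)\le t+\lambda(x,y)+\lambda(x,z)+\lambda(y,z)\le t+\sum_iD(\psi_i).
\]
Unfold these inequalities from $\psi$, stopping at unary nodes. The non-unary
nodes that we meet are not shared, so each of them is met once. Hence
$D(\psi)$ is at most $t$ times the number of quantifier nodes in $\psi$. In
particular, $D(\psi)\le tN$, and $D(\psi_i)+t\le tN$ whenever $\psi_i$ is an
argument of a quantifier.

Next, let $B(\psi)$ be the largest weight in $\psi$ between a variable and one
of $\mn,\mx$. Boolean connectives take maxima. At a quantifier node,
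\eqref{eq-weight} gives
\[
B(\psi)\le\max_iB(\psi_i)+\max_iD(\psi_i)+t\le\max_iB(\psi_i)+tN.
\]
So $B(\psi)\le tNd(\psi)$. Finally, a new value of $\lambda_\psi(\mn,\mx)$ is
at most $2\max_iB(\psi_i)+t\le2tNd(\psi)$. All weights vanish when
$d(\phi)=0$, and otherwise the three bounds are at most $2tNd(\phi)$. \qed

\subsection{Optimality of the Threshold}

For Past LTL the threshold is linear~\cite{DDS12}. For $\FO^3$, the quadratic
growth is unavoidable, and so is the factor $t$. Let $\mathrm{C}^3_t$ be
three-variable logic over $<$ with the quantifiers $\exists^{\ge c}$ for
$1\le c\le t$, each of them counted as one node. Note that $\mathrm{C}^3_1$ is
$\FO^3$ without atoms.

\begin{proposition}\label{prop-optimal}
Let $1\le t\le n$.
\begin{enumerate}
\item[(I)] There is a formula of $\mathrm{C}^3_t$ of size $O(\sqrt{n/t})$,
without sharing, that defines ``$x<n$'' in $\Nat$ and in each of its initial
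segments.
\item[(II)] Every sentence of $\mathrm{C}^3_t$ that separates the linear order
with $n$ elements from a longer finite one has size $\Omega(\sqrt{n/t})$.
\end{enumerate}
The implied constants do not depend on $t$.
\end{proposition}

\begin{proof}
(I) Let $s=\lfloor\sqrt{n/t}\rfloor$ and $D=st\le n$. Write $n=b+(j+1)D$ with
$0\le b<D$ and $j\ge0$. Then $j+1\le n/(st)<(s+1)^2/s\le4s$.

For $1\le c\le t$, the relation $|x-y|\le c$ is defined by
$\neg\exists^{\ge c}z\,(x<z<y\vee y<z<x)$. For $c>t$, it is defined by
$\exists z\,(|x-z|\le t\wedge|z-y|\le c-t)$. So it has a definition of size
$O(s)$ for each $c\le D$. The same is true of ``$y<b$'', which is false for
$b=0$ and is $\forall x\,(x\le y\rightarrow|x-y|\le b-1)$ otherwise.

The idea is to use one copy of the relation $|x-y|<D$ repeatedly, storing
intermediate results on the diagonal. Given a formula $R(x,y)$ that holds
whenever $x=y$, put
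\begin{align*}
R^\circ(x,y)&:=\forall z\,\big((z=y\vee(x=y\wedge z<x))\rightarrow R(x,z)\big),\\
R^+(x,y)&:=x=y\vee\exists z\,\big((z=x\vee z=y)\wedge R^\circ(x,z)\big).
\end{align*}
For $x\ne y$, $R^\circ(x,y)$ is equivalent to $R(x,y)$, whereas $R^\circ(x,x)$
is equivalent to $\forall z{\le}x\ R(x,z)$. Therefore
\[
R^+(x,y)\ \Longleftrightarrow\ R(x,y)\vee\forall z{\le}x\ R(x,z).
\]
The formula $R^+$ contains a single occurrence of $R$, so $|R^+|=|R|+O(1)$.

Let $R_0(x,y)$ be $|x-y|<D\vee y<b$, and let $R_{i+1}(x,y)$ be $R_i^+(y,x)$.
With $b_i=b+iD$, we show by induction that
\begin{equation}\label{eq-inv}
R_i(x,y)\ \Longleftrightarrow\ |x-y|<D\ \vee\ y<b_i\ \vee\ x<b_{i-1}.
\end{equation}
This holds for $i=0$ because $b_{-1}<0$. Assume it for $i$. Then
$\forall z{\le}x\ R_i(x,z)$ holds iff $x<b_{i-1}$ or every $z\in[0,x-D]$ is
less than $b_i$. Since $b_i\ge0$, this means exactly that $x<b_{i+1}$. So
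$R_i^+(x,y)$ is equivalent to $|x-y|<D\vee y<b_i\vee x<b_{i+1}$, and exchanging
$x$ and $y$ gives \eqref{eq-inv} for $i+1$.

Consequently, $\forall z{\le}x\ R_j(x,z)$ defines $x<b_{j+1}=n$. Its size is
$O(s+j)=O(s)$.

(II) Let the sentence have size $N$. Relativizing its quantifiers to an atom
$\mathsf{a}$ gives a sentence of size at most $3N$. It separates
$\{\mathsf{a}\}^n\emptyset^\omega$ from $\{\mathsf{a}\}^{n'}\emptyset^\omega$
for some $n'>n$, and its quantifiers have type $(t,1,1)$. By
Theorem~\ref{thm-stutter}(I), $n<2t\,(3N)^2$.
\end{proof}

The sentence $\forall x\,(x<n)$ separates the order with $n$ elements from all
longer ones, so the optimal size in the question of~\cite{FT25} is
$\Theta(\sqrt{n/t})$. For $t=1$ and $n\ge2$, the sentence
$\forall x\,(x<n)\wedge\neg\forall x\,(x<n-1)$ defines that order and has size
$O(\sqrt n)$. Likewise, $\forall x\,(x<n\rightarrow\mathsf{a}(x))$ has size
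$O(\sqrt n)$ and separates $\{\mathsf{a}\}^{n-1}\emptyset^\omega$ from
$\{\mathsf{a}\}^n\emptyset^\omega$.

\section{Fundamental Structures: Constrained Path Schemas}

\subsection{Constrained Path Schemas}

A \emph{constrained path schema}~\cite{DDS13} consists of an expression
$u_1v_1^*\cdots u_hv_h^*\,u_{h+1}v_{h+1}^\omega$, where the $u_i$ and $v_i$ are
finite words and $v_{h+1}$ is non-empty, and of a guard $g(y_1,\dots,y_h)$. For
$\mathbf{n}\in\Nat^h$, we write
\[
W(\mathbf{n})=u_1v_1^{n_1}\cdots u_hv_h^{n_h}\,u_{h+1}v_{h+1}^\omega.
\]
The language of the schema is the set of words $W(\mathbf{n})$ such that
$\mathbf{n}$ satisfies $g$. We use counter systems only through the next
result, whose first part builds on the unfolding of loops in~\cite{DDS12}.

\begin{proposition}[{\cite[Theorem~2 and Lemma~11]{DDS13}}]\label{prop-cps}
\leavevmode
\begin{enumerate}
\item[(I)] Let $S$ be a flat counter system, $c_0$ a configuration, and $A$ a
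finite set of atoms that includes those of $S$. There is a set $\mathcal{X}$ of
constrained path schemas over $2^A$ such that the union of their languages is
the set of traces of the runs from $c_0$. The schemas in $\mathcal{X}$ have
size polynomial in $S$, $c_0$ and $A$, and membership in $\mathcal{X}$ can be
checked in polynomial time.
\item[(II)] Deciding whether a given B\"uchi automaton accepts some word in the
language of a given constrained path schema is in \np.
\end{enumerate}
\end{proposition}

\subsection{Complexity Results for a Single Path}

The usual bottom-up evaluation of bounded-variable formulae needs a finite
domain. On an ultimately periodic word, the stuttering theorem provides one.

\begin{lemma}\label{lem-path}
Fix a finite set $\Q$ of tame $\omega$-regular languages. Given finite words
$u,v$ with $v$ non-empty, and formulae $\psi_1,\dots,\psi_r\in\FO^3[\Q]$ with
no free variable other than $x$, one can compute in polynomial time words
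$s,s'$ such that $|s|\ge|u|$ and the truth word of $(\psi_1,\dots,\psi_r)$ on
$uv^\omega$ is $s(s')^\omega$.
\end{lemma}

\begin{proof}
Let $(t,m,1)$ be a common type, and let $\tau=\max_i\tau(\psi_i)$, which is
polynomial. Replacing $v$ by $v^m$, we assume that $m$ divides $|v|$.

Call an assignment \emph{compact} if no variable is placed after $\tau+1$
consecutive copies of $v$ that contain no variable. If an assignment is not
compact, delete one of these $\tau+1$ copies. The word is still $uv^\omega$,
and the later variables move $|v|$ positions to the left. By
Theorem~\ref{thm-stutter}(I), no subformula changes its truth value. Repeating
this step yields a compact assignment. A compact assignment of at most three
variables stays within $uv^{3\tau+3}$, so there are polynomially many.

We compute, bottom-up, the truth value of each node under each compact
assignment of its free variables. Atomic and Boolean nodes are immediate, after
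making the restricted assignments compact. Consider a node
$\mathsf{Q}_Lz\,(\chi_1,\dots,\chi_l)$ and a compact assignment. Let
$H=|u|+(4\tau+3)|v|$. If $z\ge H$, then $\tau$ copies of $v$ separate $z$ from
all the other variables. By Theorem~\ref{thm-stutter}(I), moving $z$ to the
right by $|v|$ does not change the values of the $\chi_i$. So the truth word in
$z$ is $s(s')^\omega$ with $|s|=H$ and $|s'|=|v|$. Each letter of $ss'$ is read
from the tables of the $\chi_i$ after making the assignment compact. Whether a
B\"uchi automaton for $L$ accepts $s(s')^\omega$ is then decided in polynomial
time.

The truth word of $(\psi_1,\dots,\psi_r)$ is obtained from the tables in the
same way.
\end{proof}

\begin{lemma}\label{lem-path-pspace}
Fix a finite set $\Q$ of $\omega$-regular languages. Given a path schema, a
vector $\mathbf{n}$ in binary and a sentence $\phi\in\FO^\infty[\Q]$, one can
decide in polynomial space whether $W(\mathbf{n})$ satisfies $\phi$.
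\end{lemma}

\begin{proof}
Let $(t,1,p)$ be a common type, and let $\tau=\tau(\phi)$ and $P=p^{d(\phi)}$.
Both numbers have polynomially many bits. Write $W(\mathbf{n})=uv^\omega$ with
$v=v_{h+1}$. The word $u$ may be exponentially long, but the letter at a
position given in binary can be computed in polynomial time.

We evaluate $\phi$ recursively. Consider a node
$\mathsf{Q}_Lz\,(\chi_1,\dots,\chi_l)$, and let $H\ge|u|$ bound the positions
of its free variables. By Theorem~\ref{thm-stutter}(I), the truth word in $z$
has period $P|v|$ from position $H+(\tau+1)|v|$ on. So it is described by a
lasso with $H+(\tau+1+P)|v|$ vertices, whose letters are given by recursive
calls. It belongs to $L$ iff the product of this lasso with a B\"uchi automaton
for $L$ has a reachable accepting cycle. Savitch's algorithm decides this in
polynomial space, not counting the space of the recursive calls.

Each quantifier increases $H$ by at most $(\tau+1+P)|v|$, so all positions have
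polynomially many bits. The recursion has depth at most $|\phi|$.
\end{proof}

\subsection{Lower Bounds beyond Three Variables and Tameness}

Both lower bounds follow from one lemma. Its proof follows the idea used by
Markey and Schnoebelen for LTL on compressed paths~\cite{MS03}.

Unary formulae $\mu_0,\dots,\mu_n$ form a \emph{ruler} on a word, with origin
$o$, if there are integers $1\le N_0<\dots<N_n$, each dividing the next, with
the following property: for all $i\in[0,n]$ and $j\in[0,N_n]$, the formula
$\mu_i$ holds at $o+j$ iff $N_i$ divides $j$.

\begin{lemma}\label{lem-ruler}
From a quantified Boolean formula
$\Phi=Q_nb_n\cdots Q_1b_1\,\theta(b_1,\dots,b_n)$, one can build in polynomial
time an LTL formula $\Theta$ over $\mu_0,\dots,\mu_n$ such that, whenever the
$\mu_i$ form a ruler with origin $o$, $\Theta$ holds at $o$ iff $\Phi$ is true.
\end{lemma}

\begin{proof}
Cut $[o,o+N_n-1]$ into consecutive intervals of length $N_i$, called
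\emph{$i$-cells}. For $i\ge1$, let $\beta_i=\X(\neg\mu_{i-1}\U\mu_i)$. It says
that the next position satisfying $\mu_{i-1}$ also satisfies $\mu_i$. So within
each $i$-cell, $\beta_i$ holds exactly on the last $(i-1)$-cell. It follows
that $\beta_j$ is constant on each $i$-cell when $j>i$, and that $\beta_i$
takes both values among the $(i-1)$-cells of each $i$-cell.

Let $\Theta_0=\theta(\beta_1,\dots,\beta_n)$ and
\[
\Theta_i=
\begin{cases}
(\X\neg\mu_i)\U(\mu_{i-1}\wedge\Theta_{i-1})&\text{if }Q_i=\exists,\\
\neg\big((\X\neg\mu_i)\U(\mu_{i-1}\wedge\neg\Theta_{i-1})\big)&\text{if }Q_i=\forall.
\end{cases}
\]
At the first position of an $i$-cell, $\Theta_i$ says that $\Theta_{i-1}$ holds
at the first position of some (respectively, every) $(i-1)$-cell inside it. By
induction on $i$, it therefore has the value of $Q_ib_i\cdots Q_1b_1\,\theta$,
where each $b_j$ with $j>i$ takes the value of $\beta_j$ on the cell. We take
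$\Theta=\Theta_n$.
\end{proof}

LTL translates linearly into $\FO^3$. So to prove \pspace-hardness, it suffices
to construct rulers in polynomial time on a fixed word.

\begin{lemma}\label{lem-four}
Model-checking $\FO^4$ is \pspace-hard on the Kripke structure with one state
and a self-loop, even without sharing.
\end{lemma}

\begin{proof}
We use the classical doubling of distances with four variables (see
e.g.~\cite{GS05}). Let $\delta_0(x,y)$ say that $x$ and $y$ are adjacent, and
let
\[
\delta_{i+1}(x,y):=x\ne y\wedge\exists z\,\forall z'\,
\big((z'=x\vee z'=y)\rightarrow\delta_i(z,z')\big).
\]
Then $\delta_i$ has size $O(i+1)$ and defines $|x-y|=2^i$. Let $\mu_{n+1}(x)$
be $\neg\exists y\,(y<x)$, and for $i=n,\dots,0$ let
\[
\mu_i(x):=\exists y\,\big(\mu_{i+1}(y)\wedge
(x=y\vee(y<x\wedge\delta_i(x,y)))\big).
\]
The formula $\mu_i$ has size $O(n^2)$ and defines the multiples of $2^i$ below
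$2^{n+1}$. So $\mu_0,\dots,\mu_n$ form a ruler with origin $0$, and
Lemma~\ref{lem-ruler} applies.
\end{proof}

\begin{lemma}\label{lem-wild}
Let $L$ be an $\omega$-regular language that is not tame. There is a flat
Kripke structure with a single run on which model-checking $\FO^3[\{L\}]$ is
\pspace-hard.
\end{lemma}

\begin{proof}
We first extract a modular counter from $L$, by an argument that is standard
for finite words~\cite{BCST92}. Let $\Sigma=\{0,1\}^r$ be the alphabet of $L$,
and let $\varphi$ be the morphism from $\Sigma^*$ onto the finite monoid
$\mathbb{M}=\Sigma^*/{\equiv_L}$. The sets $\varphi(\Sigma^j)$ are the powers
of $\varphi(\Sigma)$ in the finite monoid of subsets of $\mathbb{M}$. Hence
there is $s\ge1$ such that $\varphi(\Sigma^{js})=\varphi(\Sigma^s)$ for all
$j\ge1$.

Since $L$ does not have type $(|\mathbb{M}|,s,1)$, there is a non-empty word
$v$, whose length is a multiple of $s$, such that
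$\varphi(v)^{|\mathbb{M}|}\ne\varphi(v)^{|\mathbb{M}|+1}$. The powers
$\varphi(v)^j$ with $j\ge|\mathbb{M}|$ thus form a non-trivial group contained
in $\varphi(\Sigma^s)$. Let $e$ be its identity, and let $g$ be an element of
prime order $q$.

As $e\ne g$, some context $\alpha,\beta$ separates the words with image $e$
from those with image $g$. For this $\alpha$, the suitable words $\beta$ form a
non-empty $\omega$-regular language. So we can choose
$\beta=\beta_1\beta_2^\omega$, where $|\beta_1|=|\beta_2|=\ell$ is a multiple
of $s$. Pick $v_0,v_1\in\Sigma^\ell$ with $\varphi(v_0)=e$ and
$\varphi(v_1)=g$, and let
\[
E=\{j\in\Zed/q\Zed:\alpha v_0v_1^j\beta\in L\}.
\]
The set $E$ contains exactly one of $0$ and $1$. Moreover, for all bits
$b_0,\dots,b_j$,
\begin{equation}\label{eq-count}
\alpha\,v_{b_0}\cdots v_{b_j}\,\beta\in L\ \Longleftrightarrow\
b_0+\dots+b_j\in E\pmod q.
\end{equation}

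The Kripke structure is a path of $|\alpha|$ states followed by a cycle of
$\ell$ states. Each state has its own propositional variable. \emph{Round}
$j\ge0$ is the traversal of the cycle that starts at position $|\alpha|+j\ell$.

Let $\mu$ be a unary formula and let $c\in[0,q-1]$. Let $b_i$ be the truth
value of $\mu$ at the start of round $i$. We want formulae
$\chi_1(x,z),\dots,\chi_r(x,z)$ such that, when $x$ is the start of round $j$,
their truth word in $z$ is
\[
\alpha\,v_{b_0}\cdots v_{b_j}\,v_1^c\,\beta_1\beta_2^\omega.
\]
The letter required at $z$ is a fixed function of the following data:
\begin{itemize}
\item the state at $z$;
\item the value of $z-x$ if it lies in $[0,(c+2)\ell-1]$, and its sign
otherwise;
\item when $z$ is on the cycle, the value of $\mu$ at the start of the round of
$z$, which lies at a distance less than $\ell$ determined by the state at $z$.
\end{itemize}
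Constant distances are definable in $\FO^3$, and $\mu$ can be shared. So the
$\chi_i$ can be written with a constant number of nodes on top of $\mu$. Put
$\kappa_{\mu,c}(x)=\mathsf{Q}_Lz\,(\chi_1,\dots,\chi_r)$ and
$\sigma=b_0+\dots+b_j$. By \eqref{eq-count}, $\kappa_{\mu,c}$ holds at the
start of round $j$ iff $\sigma+c\in E$.

Let $\mu_0$ be the propositional variable of the first state of the cycle, and
let
\[
\mu_{i+1}:=\mu_i\wedge\bigwedge_{c\,:\,1+c\in E}\kappa_{\mu_i,c}.
\]
The large conjunction says that $E+(\sigma-1)\subseteq E$. Since $q$ is prime
and $E$ is a non-empty proper subset of $\Zed/q\Zed$, this is equivalent to
$\sigma\equiv1\pmod q$.

Suppose that $\mu_i$ holds exactly at the starts of the rounds $j$ divisible by
$q^i$. At such a round, $\sigma=j/q^i+1$, so $\mu_{i+1}$ holds iff $q^{i+1}$
divides $j$. By induction, $\mu_0,\dots,\mu_n$ form a ruler with origin
$|\alpha|$ and $N_i=\ell q^i$. They have $O(n)$ nodes in total, and
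Lemma~\ref{lem-ruler} applies.
\end{proof}

\section{Model-checking $\FO^k[\Q]$ over Flat Counter Systems}

We now combine the stuttering theorem with path schemas. Let $\Q$ be a finite
set of tame $\omega$-regular languages, with common type $(t,m,1)$.
Algorithm~\ref{alg-main} solves the problem with observers for $\FO^3[\Q]$. It
evaluates the formulae on one short word, and turns the result into a path
schema that describes their truth words for all larger iteration counts.

\begin{algorithm}[ht]
\caption{The \np\ algorithm, with inputs $S$, $c_0$, $\psi_1,\dots,\psi_r$ and
$\mathcal{B}$}
\label{alg-main}
\begin{algorithmic}[1]
\STATE let $A$ be the set of atoms of the input, and let
$\tau=\max_i\tau(\psi_i)$
\STATE guess a schema $u_1v_1^*\cdots u_hv_h^*u_{h+1}v_{h+1}^\omega$ with guard
$g$, and check that it belongs to $\mathcal{X}$
\STATE guess $\mathbf{a}\in[0,m(2\tau+2)-1]^h$; call loop $i$ \emph{long} if
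$a_i\ge m(2\tau+1)$
\STATE compute the truth word $s(s')^\omega$ of $(\psi_1,\dots,\psi_r)$ on
$W(\mathbf{a})$
\FOR{each long loop $i$}
\STATE let $f_i$ be the factor of $s$ that lies under the $(\tau+1)$-th copy of
$v_i^m$ in $v_i^{a_i}$
\ENDFOR
\STATE build an expression from $s(s')^\omega$ by inserting $f_i^*$ right after
each factor $f_i$
\STATE build its guard from $g$ by replacing $y_i$ with $a_i+my_i$ if loop $i$
is long, and with $a_i$ otherwise
\STATE check that $\mathcal{B}$ accepts a word in the language of the resulting
schema
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-time}
Algorithm~\ref{alg-main} is a nondeterministic polynomial-time procedure.
\end{lemma}

\begin{proof}
Line 2 is covered by Proposition~\ref{prop-cps}(I). We have
$\tau\le2t\max_i|\psi_i|^2$, so $W(\mathbf{a})$ has a prefix and a period of
polynomial length. Line 4 takes polynomial time by Lemma~\ref{lem-path}, which
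also ensures that $s$ covers all the finite loops. The new schema thus has
polynomial size, and the last line is an \np\ test by
Proposition~\ref{prop-cps}(II).
\end{proof}

\begin{lemma}\label{lem-correct}
Algorithm~\ref{alg-main} has an accepting computation iff $\mathcal{B}$ accepts
the truth word of $(\psi_1,\dots,\psi_r)$ on the trace of some run from $c_0$.
\end{lemma}

\begin{proof}
Fix the guesses of lines 2 and 3. Let $\mathbf{y}\in\Nat^h$ be such that
$y_i=0$ for every loop $i$ that is not long. We claim that the truth word on
$W(\mathbf{a}+m\mathbf{y})$ is obtained from $s(s')^\omega$ by inserting $y_i$
more copies of $f_i$ after $f_i$, for each long loop $i$.

To see this, increase the long loops one at a time. For loop $i$, apply
Theorem~\ref{thm-stutter}(II) to each of $\psi_1,\dots,\psi_r$ with $v=v_i^m$.
The word $u$ is the part of the current word before the loop, and $w$ is the
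part after the first $2\tau+1$ copies of $v_i^m$. Passing from $n=2\tau+1$ to
$n=2\tau+1+y_i$ inserts $y_i$ copies of the factor under the $(\tau+1)$-th copy
and changes nothing else in the truth word. In particular, the factors $f_j$ of
the other loops are unchanged. This proves the claim.

So the language of the new schema consists exactly of the truth words on the
words $W(\mathbf{a}+m\mathbf{y})$ such that $\mathbf{a}+m\mathbf{y}$ satisfies
$g$. By Proposition~\ref{prop-cps}(I), each of these words is the trace of a
run from $c_0$. Conversely, each trace is $W(\mathbf{n})$ for some schema in
$\mathcal{X}$ and some $\mathbf{n}$ that satisfies its guard. We can write
$\mathbf{n}=\mathbf{a}+m\mathbf{y}$ as above. Take $a_i=n_i$ if
$n_i<m(2\tau+1)$, and $a_i=m(2\tau+1)+(n_i\bmod m)$ otherwise.
\end{proof}

For the remaining logics, the threshold and the period are exponential, and we
keep them in binary.

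\begin{lemma}\label{lem-pspace}
For every finite set $\Q$ of $\omega$-regular languages,
$\MC(\FO^\infty[\Q],\CFS)$ is in \pspace.
\end{lemma}

\begin{proof}
Let $(t,1,p)$ be a common type, and let $\tau=\tau(\phi)$ and $P=p^{d(\phi)}$.
Guess a schema in $\mathcal{X}$, with guard $g$, and a vector
$\mathbf{a}\in[0,\tau+P-1]^h$ in binary. Consider the vectors $\mathbf{n}$ such
that $n_i=a_i$ if $a_i<\tau$, and $n_i\in a_i+P\Nat$ otherwise. Every vector in
$\Nat^h$ has this form for some $\mathbf{a}$. By
Theorem~\ref{thm-stutter}(I), applied to one loop at a time, $W(\mathbf{n})$
satisfies $\phi$ iff $W(\mathbf{a})$ does.

We check that $W(\mathbf{a})$ satisfies $\phi$ using
Lemma~\ref{lem-path-pspace}. We also check that one of these vectors
$\mathbf{n}$ satisfies $g$. This is the satisfiability of a guard of polynomial
size, which is in \np~\cite{BT76}. Savitch's theorem removes the guesses.
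\end{proof}

We can now state the classification.

\begin{theorem}\label{thm-main}
Fix a finite set $\Q$ of $\omega$-regular languages and
$k\in\{3,4,\dots,\infty\}$. Unary subformulae may be shared.
\begin{enumerate}
\item[(I)] If $k=3$ and every language in $\Q$ is tame, then
$\MC(\FO^k[\Q],\CFS)$ is \np-complete, with or without observers.
\item[(II)] Otherwise, $\MC(\FO^k[\Q],\CFS)$ is \pspace-complete. Hardness
already holds for a fixed flat Kripke structure with a single run.
\end{enumerate}
\end{theorem}

\begin{proof}
In (I), the upper bound is given by Lemmas~\ref{lem-time}
and~\ref{lem-correct}. The lower bound follows from Theorem~\ref{thm-known} and
the translation of LTL into $\FO^3$. In (II), the upper bound is
Lemma~\ref{lem-pspace}. The lower bound is Lemma~\ref{lem-four} if $k\ge4$, and
Lemma~\ref{lem-wild} if $\Q$ contains a language that is not tame.
\end{proof}

The running time of Algorithm~\ref{alg-main} is also polynomial in $t$, in $m$
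and in the sizes of the automata for the quantifiers. Hence the \np\ bound
still holds when all the counting quantifiers $\exists^{\ge c}$ are allowed,
with $c$ written in unary.

\section{Conclusion}\label{sec-conclusion}

We have extended the \np\ upper bound of~\cite{DDS12} from Past LTL to
three-variable logic with tame $\omega$-regular quantifiers. We have also shown
that, unless $\np=\pspace$, it extends to no other logic $\FO^k[\Q]$ with
$k\ge3$ and $\Q$ a finite set of $\omega$-regular languages.
Figure~\ref{fig-summary} gathers the results. The reason for the boundary can
be read from equation~\eqref{eq-weight}. With three variables and $p=1$, the
distances that a formula can measure between variables add up over its syntax
tree. A fourth variable lets them double at each level, and a non-tame
quantifier lets the periods multiply.

Some questions are not addressed here. Lemma~\ref{lem-wild} relies on sharing,
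and we have not classified the non-tame quantifiers for formulae written as
trees. Likewise, for $k=2$ our results give the \np\ bound for tame quantifiers
and the \pspace\ bound in general, but no dichotomy. Finally, our atoms refer
to one position at a time. Comparing counter values at different positions
would require other techniques.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
Logic & One path $uv^\omega$ & Flat Kripke structures & $\CFS$\\
\hline\hline
Past LTL & \ptime\ \cite{LMS02} & \np-complete \cite{KF11,DDS12}
 & \np-complete \cite{DDS12}\\
\hline
$\FO^3[\Q]$, $\Q$ tame & \ptime\ (Lem.~\ref{lem-path}) & \np-complete
 & \textbf{NP-complete}\\
\hline
$\FO^3[\Q]$, $\Q$ not tame & \pspace-complete & \pspace-complete
 & \pspace-complete\\
\hline
$\FO^k[\Q]$, $k\ge4$ & \pspace-complete & \pspace-complete
 & \pspace-complete\\
\hline
\end{tabular}
\caption{Complexity of model-checking for a fixed finite set $\Q$ of
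$\omega$-regular languages, with sharing of unary subformulae. Entries without
a reference follow from Theorem~\ref{thm-main} and its proof.}
\label{fig-summary}
\end{figure}

\begin{thebibliography}{99}

\bibitem{BCST92}
D.~A.~M. Barrington, K.~Compton, H.~Straubing, D.~Th\'erien.
Regular languages in NC$^1$.
\emph{J. Comput. Syst. Sci.} 44(3), 1992.

\bibitem{BIS90}
D.~A.~M. Barrington, N.~Immerman, H.~Straubing.
On uniformity within NC$^1$.
\emph{J. Comput. Syst. Sci.} 41(3), 1990.

\bibitem{BT76}
I.~Borosh, L.~B. Treybig.
Bounds on positive integral solutions of linear Diophantine equations.
\emph{Proc. Amer. Math. Soc.} 55, 1976.

\bibitem{CJ98}
H.~Comon, Y.~Jurski.
Multiple counters automata, safety analysis and Presburger arithmetic.
In \emph{CAV}, 1998.

\bibitem{DHLST17}
N.~Decker, P.~Habermehl, M.~Leucker, A.~Sangnier, D.~Thoma.
Model-checking counting temporal logics on flat structures.
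In \emph{CONCUR}, 2017. arXiv:1706.08608.

\bibitem{DDS12}
S.~Demri, A.~K. Dhar, A.~Sangnier.
Taming Past LTL and flat counter systems.
In \emph{IJCAR}, 2012. Full version: arXiv:1205.6584.

\bibitem{DDS13}
S.~Demri, A.~K. Dhar, A.~Sangnier.
On the complexity of verifying regular properties on flat counter systems.
In \emph{ICALP}, 2013. Statement numbers refer to arXiv:1304.6301.

\bibitem{FL02}
A.~Finkel, J.~Leroux.
How to compose Presburger-accelerations: applications to broadcast protocols.
In \emph{FSTTCS}, 2002.

\bibitem{FT25}
G.~Fournier, Gy.~Tur\'an.
A game for counting logic formula size and an application to linear orders.
arXiv:2505.16185, 2025.

\bibitem{GS05}
M.~Grohe, N.~Schweikardt.
The succinctness of first-order logic on linear orders.
\emph{Log. Methods Comput. Sci.} 1(1), 2005. arXiv:cs/0502047.

\bibitem{IS16}
R.~Iosif, A.~Sangnier.
How hard is it to verify flat affine counter systems with the finite monoid
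property? In \emph{ATVA}, 2016. arXiv:1605.05836.

\bibitem{KF11}
L.~Kuhtz, B.~Finkbeiner.
Weak Kripke structures and LTL.
In \emph{CONCUR}, 2011.

\bibitem{LMS02}
F.~Laroussinie, N.~Markey, Ph.~Schnoebelen.
Temporal logic with forgettable past.
In \emph{LICS}, 2002.

\bibitem{MS03}
N.~Markey, Ph.~Schnoebelen.
Model checking a path.
In \emph{CONCUR}, 2003.

\bibitem{Minsky67}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Stockmeyer74}
L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\end{thebibliography}

\end{document}
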